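# Support Vectors as Fekete Points, with Applications to Sampling Inequalities and Learning from Inexact Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sampling inequalities are applied to support vector regression on the whole training set. We ask whether the support vectors alone carry such an inequality. For the Gaussian kernel, the parameter $\nu=1/N$, random centers and bounded random data errors, we determine the asymptotic number and distribution of the support vectors in every dimension. Up to a negligible fraction, they are asymptotic Fekete points of the domain, whatever the target function and the sampling density. They satisfy a sampling inequality with the best possible constant in the exponent and a subexponential stability factor. The regression error is proportional to their number divided by $N$, and no method achieves a better order.

**Keywords:** Gaussians, support vector regression, equilibrium measure, sampling inequalities, minimax rates

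**Classification:** 41A25, 41A63, 32U20, 62G08, 68T05

## 1 Introduction

A sampling inequality bounds a smooth function by its values on a discrete set $X$, up to a small multiple of a strong norm. Usually $X$ is given in advance and is judged by its fill distance $h$. Let $\mathcal N$ be the native space of a Gaussian kernel $K$ on a bounded Lipschitz domain $\Omega\subset\mathbb R^d$ with an interior cone condition. Rieger and Zwicknagl [12, Theorem 3.5] proved that there are $A,A'>0$ such that, for small $h$ and all $v\in\mathcal N$,

$$\|v\|_{L_\infty(\Omega)}\le e^{A\log(h)/\sqrt h}\,\|v\|_{\mathcal N}+A'\|v\|_{\ell_\infty(X)}.\tag{1}$$

They applied this to the $\nu$-support vector regression of [13],

$$\min_{v\in\mathcal N,\ \epsilon\ge0}\ \frac1N\sum_{i=1}^N\big(|v(x_i)-y_i|-\epsilon\big)_++\nu\epsilon+\frac1{2C}\|v\|_{\mathcal N}^2 .\tag{2}$$

For data of a function $f$ with error level $\delta$, their analysis leads to the choice $\nu=1/N$ and $C=N\|f\|_{\mathcal N}^2/(2\delta)$. It bounds the error by a multiple of $\delta$ plus an exponentially small term [12, Theorem 7.4].

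The solution $f^*$ singles out a second discrete set, the set $S$ of its support vectors. The standard bound $\#S\ge\nu N$ says almost nothing when $\nu=1/N$. How large is $S$ in this case, where does it lie, and does it carry a sampling inequality of its own?

We answer these questions for random centers and independent errors whose density is positive at the end points of $[-\delta,\delta]$, as in the usual model of rounding errors. We take $\|f\|_{\mathcal N}\le1$, keep $\nu=1/N$, and enlarge $C$ by at least a factor $N$. Define the real number $k$ by $k^k=C/\delta$. Our main result, Theorem 5.3, is that in probability

$$\frac{\#S}{k^d/d!}\to1\qquad\text{and}\qquad\frac1{\#S}\sum_{x\in S}\varphi(x)\to\int\varphi\,d\mu\quad\text{for all }\varphi\in C(\overline\Omega).$$

Here $\mu$ is the pluripotential equilibrium measure of $\overline\Omega$. For a cube it is the product arcsine law, and for the unit ball its density is proportional to $(1-|x|^2)^{-1/2}$ [1]. Neither limit depends on $f$ or on the densities of the centers and the errors.

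There are two applications. First, with $n=\#S$ and any $\eta\in(0,1)$, the inequality

$$\|v\|_{L_\infty(\Omega)}\le\Delta(n)^{1-\eta}\|v\|_{\mathcal N}+e^{\eta n^{1/d}}\|v\|_{\ell_\infty(S)},\qquad \Delta(n):=\exp\Big(-\frac{(d!)^{1/d}}{2d}\,n^{1/d}\log n\Big),\tag{3}$$

holds for all $v\in\mathcal N$ with probability tending to one (Theorem 6.1). For large $n$, no set of $n$ points admits the exponent $1+\eta$. Second, for $C=N^2/(2\delta)$ the error falls far below the error level:

$$\|f-f^*\|_{L_1(\Omega)}\le c\,\frac{\delta}{N}\left(\frac{\log(N/\delta)}{\log\log(N/\delta)}\right)^d .$$

This order, including the logarithms, is optimal among all methods (Theorems 4.1 and 7.1).

Earlier results on the sparsity of support vector regression [13, 14] concern the fraction $\#S/N$, which here tends to zero. Knight [10] studied the location of the exactly fitted observations in quantile regression with a fixed number of parameters. The closest relative of our limit law is Kadec's theorem [8]: along a subsequence of degrees, the alternation points of best polynomial approximation on an interval follow the arcsine law. We know of no earlier counterpart for support vectors. Nearly optimal nodes for kernel interpolation can be constructed deliberately, see [2] and, for the univariate Gaussian, [9]. Here they arise as a by-product of a convex program. Fast rates under errors with a sharp edge are known for linear models [17] and Hölder classes [11].

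The main difficulty is the lower bound on $\#S$. For $d\ge2$ there is no alternation theorem, and a few special points, for example collinear ones, can carry a measure that annihilates all polynomials of high degree. Section 5 shows that the machine does not find such configurations.

## 2 Kernels, Polynomials and Assumptions

### 2.1 The Regression Problem

After rescaling $\Omega$, we have $K(x,x')=G(x-x')$ with $G(x)=e^{-|x|^2/2}$. By [15], $\mathcal N$ consists of the functions $v=G\sum_\alpha c_\alpha x^\alpha$ with $\|v\|_{\mathcal N}^2=\sum_\alpha\alpha!\,c_\alpha^2<\infty$. We assume the following throughout.

- $\Omega$ is an open bounded Lipschitz domain with an interior cone condition, and $\mu(\partial\Omega)=0$. Since $\mu$ does not charge pluripolar sets [3], the last condition holds whenever $\partial\Omega$ lies in an algebraic hypersurface. This covers cubes, balls and polytopes.
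- The centers $x_i$ are independent with law $\omega$. Its density on $\Omega$ is bounded above and below by positive constants.
- The data are $y_i=f(x_i)+\delta r_i$, where the $r_i$ are independent of each other and of the centers. Their common density $\psi$ vanishes outside $[-1,1]$, is Lipschitz on $[-1,1]$, and satisfies $\psi(\pm1)>0$.
- We have $\nu=1/N$, $\|f\|_{\mathcal N}\le1$, $0<\delta\le1$, and $N^2/(2\delta)\le C\le\delta\exp(N^\kappa)$ for a fixed $0<\kappa<1/(2d)$.

The quantities $f,\delta,C$ are deterministic and may depend on $N$. We set

$$k^k=C/\delta,\qquad D=k^d/d!.$$

A statement holds *with high probability* if its probability tends to one as $N\to\infty$. We always take $N$ large. The letter $c$ denotes positive constants that may change from line to line and do not depend on $N,f,\delta,C$.

For $\nu=1/N$, minimizing over $\epsilon$ turns (2) into the strictly convex problem

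$$\min_{v\in\mathcal N}\ \max_i|v(x_i)-y_i|+\frac N{2C}\|v\|_{\mathcal N}^2.\tag{4}$$

Let $f^*$ be its solution, $\epsilon^*=\max_i|f^*(x_i)-y_i|$, and $u=f^*-f$. The solution has an expansion

$$f^*=\frac CN\sum_i\alpha_iK(\cdot,x_i),$$

which is almost surely unique, and $S=\{x_i:\alpha_i\ne0\}$. If $\epsilon^*>0$, the necessary and sufficient optimality conditions are

$$\sum_i|\alpha_i|=1,\qquad y_i-f^*(x_i)=s_i\epsilon^*\quad\text{for }x_i\in S,\quad\text{where }s_i=\operatorname{sign}\alpha_i.\tag{5}$$

Dividing the data by $\delta$ replaces $f,f^*,C$ by $f/\delta,f^*/\delta,C/\delta$ and leaves $S$ unchanged. In Section 3 and in the proofs of Sections 4–6 we therefore use the normalization

$$\delta=1,\qquad N^2/2\le C=k^k\le\exp(N^\kappa),\qquad\|f\|_{\mathcal N}^2\le2C/N^2.\tag{6}$$

Then $r_i=u(x_i)+s_i\epsilon^*$ on $S$.

### 2.2 Polynomials

Let $\mathbb P_j$ be the space of polynomials of total degree at most $j$, and $d_j=\dim\mathbb P_j\sim j^d/d!$. We write $\|\cdot\|_2$ for the norm of $L_2(\omega)$ and $\|\cdot\|_\infty$ for the supremum on $\Omega$. The following consequences of classical inequalities are proved in the appendix.

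**Lemma 2.1** *There is $b\ge1$ such that the following holds for all $j,\ell\ge1$ and $0\ne q\in\mathbb P_j$.*

1. *For each $v\in\mathcal N$ there is $p\in\mathbb P_j$ with $\|v/G-p\|_\infty\le b^jj^{-j/2}\|v\|_{\mathcal N}$.*
2. *$\|q\|_\infty\le bj^d\|q\|_2$.*
3. *$\|Gq\|_{\mathcal N}\le b^jj^{j/2}\|q\|_2$.*
4. *$\omega\{|q|\le t^j\|q\|_\infty\}\le bt$ for all $t>0$.*
5. *For each $\eta>0$ there is $t=t(\eta)\in(0,1)$ with $\|pq\|_\infty\ge e^{-\eta j}t^\ell\|p\|_\infty\|q\|_\infty$ for all $p\in\mathbb P_\ell$.*
6. *For each compact $F\subset\Omega$ there is $c_F$ such that $\{p\in\mathbb P_j:\|p\|_{L_1(\Omega)}\le1\}$ is covered by $\exp(c_Fj^d)$ balls of radius $c_F$ in $C(F)$.*

Let $\phi_j(x)\in\mathbb R^{d_j}$ be the vector of values at $x$ of an orthonormal basis of $\mathbb P_j$. For a finite set $T$, let $\operatorname{vol}_j(T)$ be the square root of the Gram determinant of the vectors $\phi_j(x)$, $x\in T$, with $\operatorname{vol}_j(\emptyset)=1$.

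Sets $Y_j\subset\overline\Omega$ of $d_j$ points are *asymptotically Fekete* if $\operatorname{vol}_j(Y_j)$ is within a factor $\exp(o(jd_j))$ of its maximum over all such sets. Berman, Boucksom and Witt Nyström [3, Theorems A and C] proved that the normalized counting measures of such sets converge weakly to $\mu$.

**Lemma 2.2** *Let $\varphi\in C(\overline\Omega)$ be nonnegative. As $j\to\infty$,*

$$\sum_{x\in T}\varphi(x)\le d_j\Big(\int\varphi\,d\mu+o(1)\Big)$$

*uniformly over all $T\subset\Omega$ with $\operatorname{vol}_j(T)\ge e^{-\sqrt j\,\#T}$.*

**Proof:** The squared distance from $\phi_j(x)$ to the span of $\phi_j(T)$ has $\omega$-mean $d_j-\#T$. Hence we can add points to $T$ without decreasing the volume until we reach a set $Y$ of $d_j$ points. Then $\operatorname{vol}_j(Y)\ge e^{-\sqrt j\,d_j}$. By Hadamard's inequality and Lemma 2.1(2), the maximal volume is at most $(bj^d)^{d_j}$. So every sequence of such sets $Y$ is asymptotically Fekete, and the claim follows from [3]. $\square$

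## 3 Upper Estimates on the Support Vectors

Fix $\gamma$ with $2d<\gamma<\min\{2d+1,1/\kappa\}$ and put $M=(\log C)^\gamma$. Then

$$D=o(M),\qquad M=o(N),\qquad M=o(k^{2d+1}).$$

We start with a rough error bound. It comes from applying (1) near the data whose errors are almost extreme.

**Lemma 3.1** *With high probability,*

$$\|u\|_\infty+|\epsilon^*-1|\le cM/N,\qquad\|f^*\|_{\mathcal N}+\|u\|_{\mathcal N}\le c\sqrt M\,k^{k/2}/N.$$

**Proof:** Comparing $f^*$ with $f$ in (4) gives

$$\epsilon^*+\frac N{2C}\|f^*\|_{\mathcal N}^2\le1+\frac1N.\tag{7}$$

In particular, $\|u\|_{\mathcal N}\le c\sqrt C$.

Let $h=(\log C)^{-2}$. By the cone condition, $\Omega$ contains $O(h^{-d})$ balls of radius $ch$ such that any set meeting all of them has fill distance at most $h$. Each ball contains a center with $r_i\ge1-M/N$ and a center with $r_i\le-1+M/N$, except on an event of probability $O(h^{-d}e^{-ch^dM})=o(1)$.

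We have $|u(x_i)-r_i|\le\epsilon^*\le1+1/N$. Thus $u\ge-2M/N$ at the first center and $u\le2M/N$ at the second. By continuity, each ball contains a point where $|u|\le2M/N$. Apply (1) to these points. Since $e^{A\log(h)/\sqrt h}\le1/C$, we get

$$\|u\|_\infty\le cC^{-1/2}+cM/N\le cM/N.$$

It follows that $\epsilon^*\ge\max_i|r_i|-\|u\|_\infty\ge1-cM/N$. Inserting this into (7) and using (6) bounds the native space norms. $\square$

On this event $\epsilon^*>0$, so (5) applies. Moreover, for fixed $\sigma\in(0,1]$ and $j=\lceil(1+\sigma)k\rceil$ we have $j^{-j/2}k^{k/2}\le k^{-\sigma k/2}$. Lemma 2.1(1) therefore provides $q\in\mathbb P_j$ with

$$\|u/G-q\|_\infty\le e^{-\sqrt j}/N.\tag{8}$$

The next result rests on the fact that the data error at one support vector is unlikely to be predictable from the errors at the others.

**Theorem 3.2** *Fix $\sigma\in(0,1]$ and let $j=\lceil(1+\sigma)k\rceil$. With high probability there is $T\subset S$ with*

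$$\operatorname{vol}_j(T)\ge e^{-\sqrt j\,\#T},\qquad\#(S\setminus T)\le\sigma d_j.$$

**Proof:** We work on the event of Lemma 3.1 and use the classical maximal volume argument. Put $\theta=e^{-\sqrt j}$ and choose $T\subset S$ maximizing $\theta^{-\#T}\operatorname{vol}_j(T)$. Comparison with the empty set gives the volume bound, and hence $\#T\le d_j$.

For $x_i\in S\setminus T$, write the orthogonal projection of $\phi_j(x_i)$ onto the span of $\phi_j(T)$ as $\sum_{x_l\in T}\lambda_{il}\phi_j(x_l)$. Comparison with $T\cup\{x_i\}$ shows that the projection error is at most $\theta$. Exchanging $x_l$ for $x_i$ multiplies the volume by at least $|\lambda_{il}|$, so $|\lambda_{il}|\le1$. The polynomial in (8) thus satisfies

$$\Big|q(x_i)-\sum_{x_l\in T}\lambda_{il}q(x_l)\Big|\le\theta\|q\|_2\le c\theta M/N.$$

Round $\epsilon^*$ to a multiple $\tilde\epsilon$ of $\theta/N$. There are at most $cM/\theta$ possible values. By (5), (8) and $d_j\le M$,

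$$\begin{aligned}|r_l-s_l|&\le cM/N&&(x_l\in T),\\ \Big|\frac{r_i-s_i\tilde\epsilon}{G(x_i)}-\sum_{x_l\in T}\lambda_{il}\frac{r_l-s_l\tilde\epsilon}{G(x_l)}\Big|&\le c\theta M/N&&(x_i\in S\setminus T).\end{aligned}\tag{9}$$

Now condition on the centers and let $n=\lceil\sigma d_j\rceil$. Fix a set $T$ of $m\le d_j$ centers with positive volume, $n$ further centers, the signs, and $\tilde\epsilon$. These choices determine the $\lambda_{il}$. Since $\psi$ is bounded, the corresponding inequalities (9) hold with probability at most $(cM/N)^m(c\theta M/N)^n$. Summing over all choices bounds the probability of $\#(S\setminus T)\ge n$ on our event by

$$\theta^{n-1}(cM)^{d_j+n+2}=\exp\big(-\sigma d_j\sqrt j+O(d_j\log j)\big)=o(1).\qquad\square$$

Since $d_j\sim(1+\sigma)^dD$ and $\sigma$ is arbitrary, Lemma 2.2 gives the following bound.

**Corollary 3.3** *For every nonnegative $\varphi\in C(\overline\Omega)$ and every $\eta>0$, with high probability*

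$$\sum_{x\in S}\varphi(x)\le D\Big(\int\varphi\,d\mu+\eta\Big).$$

*In particular, with high probability $\#S\le(1+\eta)D$. There is also a compact $F=F(\eta)\subset\Omega$ such that with high probability $\#(S\setminus F)\le\eta D$.*

For the last assertion, take $\varphi=(2-\operatorname{dist}(\cdot,\partial\Omega)/s)_+$ with small $s$ and use $\mu(\partial\Omega)=0$.

## 4 Estimates on the Error

Having few support vectors forces a small error. The block argument below is that of Bousquet, Hanneke, Moran and Zhivotovskiy [4].

**Theorem 4.1** *With high probability,*

$$\|f-f^*\|_{L_1(\Omega)}+|\epsilon^*-\delta|\le c\,\delta D/N.$$

**Proof:** Let $V$ be the probability, given the data, that a new datum $(x,y)$ violates $|y-f^*(x)|\le\epsilon^*$. Put $m=\lceil2D\rceil$ and divide the data into $2m$ blocks of size at least $\lfloor N/(2m)\rfloor$.

With high probability, $\epsilon^*>0$ and $S$ is contained in a union $I$ of $m$ blocks. By (5), restricting the maximum in (4) to $I$ then changes neither $f^*$ nor $\epsilon^*$. So the tube computed from $I$ contains all remaining data, of which there are at least $N/4$. For fixed $I$, these data are independent of that tube. There are at most $4^m$ choices of $I$, and therefore

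$$\Pr(V>8m/N)\le4^me^{-2m}+o(1)=o(1).$$

Let $t=1-\epsilon^*$. Lemma 3.1 gives $|t|+\|u\|_\infty=o(1)$. Since $\psi(\pm1)>0$,

$$V\ge c\int\big[(t-u)_++(t+u)_+\big]\,d\omega\ge c\Big(t+\int|u|\,d\omega\Big).$$

By (7), $t\ge-1/N$, and both bounds follow. $\square$

## 5 Lower Estimates on the Support Vectors

We measure the degeneracy of a finite set $Y$ by its *defect* $\operatorname{def}_j(Y,t)$. This is the largest dimension of a subspace $W\subset\mathbb R^Y$ such that

$$\Big|\sum_{x\in Y}w_xq(x)\Big|\le t^j\,|w|\,\|q\|_2\qquad(w\in W,\ q\in\mathbb P_j),$$

where $|w|$ is the Euclidean norm. Equivalently, the evaluation map $\mathbb P_j\to\mathbb R^Y$ has exactly $\#Y-\operatorname{def}_j(Y,t)$ singular values larger than $t^j$.

**Lemma 5.1** *Let $Y$ consist of $m\le d_j$ independent points with law $\omega$. Then for $n\ge1$,*

$$\Pr\big(\operatorname{def}_j(Y,t)\ge n\big)\le2^m(ct)^n.$$

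**Proof:** Suppose $W$ is as above and has dimension $n$. Choose $I\subset Y$ corresponding to an $n\times n$ minor of largest modulus of a basis matrix of $W$. By Cramer's rule, $W$ has a basis that restricts to the unit vectors on $I$ and has all entries in $[-1,1]$. Hence every $q\in\mathbb P_j$ vanishing on $Y\setminus I$ satisfies $|q|\le\sqrt m\,t^j\|q\|_\infty$ on $I$.

Fix the indices of $I$ and condition on the other points. Since $m-n<d_j$, we can choose such a $q\ne0$ depending only on those points. Now apply Lemma 2.1(4), using $m^{1/(2j)}\le2^{d/2}$, and sum over $I$. $\square$

The support vectors are not independent, but the error bounds limit the number of ways in which they can be selected. Let $j(m)$ be the least $j\ge1$ with $d_j\ge m$, and put $a=8d+4$.

**Lemma 5.2**

1. *With high probability, every $Y\subset S$ with $m=\#Y\ge1$ satisfies $\operatorname{def}_{j(m)}(Y,k^{-a})<m/4$.*
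2. *For every compact $F\subset\Omega$ and $\rho>0$ there is $t>0$ with the following property. For any deterministic degrees $1\le j\le k$, with high probability every $Y\subset S\cap F$ with $\#Y\le d_j$ satisfies $\operatorname{def}_j(Y,t)<\rho D$.*

**Proof:** We work on the events of Lemma 3.1 and Theorem 4.1.

Each support vector has $|r_i|\ge1-cM/N$, and the errors are independent of the centers. By Lemma 5.1, the first assertion fails with probability at most

$$\sum_{m\ge1}\binom Nm\Big(\frac{cM}N\Big)^m2^m(ck^{-a})^{m/4}\le\sum_{m\ge1}\big(cMk^{-2d-1}\big)^m=o(1).$$

For the second assertion, take $q$ from (8) with $\sigma=1$. Theorem 4.1 gives $\|q\|_{L_1(\Omega)}\le cD/N$. By Lemma 2.1(6), after enlarging $c_F$, the function $u$ is uniformly within $c_FD/N$ on $F$ of one of $e^{c_FD}$ deterministic functions $u_0$. For this $u_0$, all $x_i\in S\cap F$ satisfy

$$\min_{s=\pm1}|r_i-u_0(x_i)-s|\le c_FD/N.$$

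Given the centers and $u_0$, this holds for $m$ prescribed indices with probability at most $(c_F'D/N)^m$. Also $\binom Nm(c_F'D/N)^m\le e^{c_F'D}$. Summing over $u_0$ and $m\le d_j\le2D$, Lemma 5.1 bounds the probability of failure by

$$2D\,e^{(c_F+c_F')D}\,4^D(ct)^{\rho D}.$$

This tends to zero if $t$ is small enough. $\square$

We can now prove the main result. The coefficients $\alpha_i$ give one approximate linear relation among the evaluations on $S$. As in the theory of Cayley–Bacharach sets [7], multiplying it by polynomials of low degree gives many relations. Lemma 5.2 allows this only if $S$ is large.

**Theorem 5.3** *Under the assumptions of Section 2.1, in probability,*

$$\frac{\#S}D\to1\qquad\text{and}\qquad\frac1{\#S}\sum_{x\in S}\varphi(x)\to\int\varphi\,d\mu\quad\text{for every }\varphi\in C(\overline\Omega).$$

**Proof:** Fix $0<\sigma<1/2$. We work on the events of Lemmas 3.1 and 5.2(1), and assume $\#S\le2D$. Enumerate $S$ as $z_1,z_2,\dots$ so that the numbers $\beta_i$, defined as $G(z_i)$ times the coefficient $\alpha$ belonging to $z_i$, have nonincreasing modulus. Put $\beta_i=0$ for $i>\#S$. By (5), $|\beta_1|\ge k^{-d-1}$.

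For polynomials $q$ of degree at most $(1-\sigma)k$, Lemmas 2.1(3) and 3.1 give

$$\Big|\sum_i\beta_iq(z_i)\Big|=\frac NC\big|(f^*,Gq)_{\mathcal N}\big|\le c\sqrt M\,b^kk^{-\sigma k/2}\|q\|_2\le\zeta\|q\|_2,\qquad\zeta:=k^{-\sigma k/3}.\tag{10}$$

*Step 1: one relation gives many.* Write $Y_m=\{z_1,\dots,z_m\}$. Let $1\le n\le m\le\#S$, let $\ell=j(n)$, and let $j\ge1$ satisfy $j+\ell\le(1-\sigma)k$. We claim that

$$k^{2a\ell}\big(\zeta+|\beta_{m+1}|\big)\le t^j|\beta_n|\quad\Longrightarrow\quad\operatorname{def}_j(Y_m,t)\ge3n/4.\tag{11}$$

By Lemma 5.2(1), there is a subspace $U\subset\mathbb P_\ell$ of dimension at least $3n/4$ on which $\|p\|_{\ell_2(Y_n)}\ge k^{-a\ell}\|p\|_2$. For $p\in U$, the vector $w=(\beta_ip(z_i))_{i\le m}$ therefore satisfies

$$|w|\ge|\beta_n|\,k^{-a\ell}\|p\|_2.$$

For $q\in\mathbb P_j$, apply (10) to $pq$ and use Lemma 2.1(2):

$$\Big|\sum_{i\le m}w_iq(z_i)\Big|\le\big(\zeta+2D|\beta_{m+1}|\big)\|pq\|_\infty\le k^{3d+1}\big(\zeta+|\beta_{m+1}|\big)\|p\|_2\|q\|_2.$$

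Since $3d+1\le a\ell$, this proves (11).

*Step 2: many coefficients are not too small.* Choose $c_1$ with $j(2n)\le c_1n^{1/d}$ for all $n\ge1$. Then choose $a'\ge d+1$ with $a'(2^{1/d}-1)\ge3ac_1+1$. Let $n_0$ be the largest power of two with $a'n_0^{1/d}\le\sigma k/12$. We show by induction that

$$|\beta_n|\ge k^{-a'n^{1/d}}\qquad(n=1,2,4,\dots,n_0).\tag{12}$$

The case $n=1$ was noted above. Suppose (12) holds for some $n<n_0$, so that in particular $n\le\#S$. Use (11) with $m=\min\{2n,\#S\}$, $j=j(m)$ and $t=k^{-a}$. The degrees are admissible because $j+\ell\le2c_1n^{1/d}\le\sigma k/12$.

By Lemma 5.2(1), the defect is less than $m/4\le n/2$, so the hypothesis of (11) must fail. Since $|\beta_{m+1}|\le|\beta_{2n}|$, we obtain

$$|\beta_{2n}|\ge k^{-3ac_1n^{1/d}}|\beta_n|-\zeta\ge k\cdot k^{-a'(2n)^{1/d}}-\zeta\ge k^{-a'(2n)^{1/d}}.$$

This proves (12).

*Step 3: counting.* There is $\rho>0$, depending only on $\sigma$ and $d$, with $n_0\ge3\rho D$. By Corollary 3.3, choose a compact $F$ such that with high probability $\#(S\setminus F)\le\rho D$. Take $t$ from Lemma 5.2(2) for this $F$ and $\rho$.

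Apply (11) with $n=n_0$, $m=\#S$ and $j=\lfloor(1-2\sigma)k\rfloor$. Here $\beta_{m+1}=0$ and $2a\ell\le\sigma k/12$. By (12),

$$k^{2a\ell}\zeta/|\beta_{n_0}|\le k^{-\sigma k/6}\le t^j.$$

Hence $\operatorname{def}_j(S,t)\ge2\rho D$. Passing to the vectors that vanish outside $F$ gives $\operatorname{def}_j(S\cap F,t)\ge\rho D$. By Lemma 5.2(2), with high probability this forces

$$\#S\ge\#(S\cap F)>d_j\sim(1-2\sigma)^dD.$$

Since $\sigma$ is arbitrary, Corollary 3.3 now yields $\#S/D\to1$. The second limit follows by applying that corollary to $\|\varphi\|_\infty+\varphi$ and to $\|\varphi\|_\infty-\varphi$. $\square$

**Remark 5.4** Complete the set $T$ of Theorem 3.2 as in Lemma 2.2. By Theorem 5.3, the resulting asymptotically Fekete set differs from $S$ in only $O(\sigma D)$ points, where $\sigma$ is arbitrarily small. For fixed $\delta$ and $C=N^2/(2\delta)$, the count reads

$$\#S\sim\frac1{d!}\Big(\frac{2\log N}{\log\log N}\Big)^d.$$

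## 6 Application to Sampling Inequalities

**Theorem 6.1** *Let $0<\eta<1$ and $n=\#S$. With high probability, the sampling inequality (3) holds for all $v\in\mathcal N$.*

**Proof:** Fix a small $\tau>0$ and take $t=t(\tau)$ from Lemma 2.1(5). Choose $0<\rho<\tau$ with $t^\rho\ge e^{-\tau}$, and put $j=\lfloor(1-\tau)k\rfloor$ and $\ell=\lfloor\rho k\rfloor$. We first show that with high probability

$$\|q\|_\infty\le e^{4\tau k}\|q\|_{\ell_\infty(S)}\qquad(q\in\mathbb P_j).\tag{13}$$

Let $J=\lceil(1+\sigma)k\rceil$ and take $T$ from Theorem 3.2 for this degree. If $\sigma$ is small enough in terms of $\rho$, Theorem 5.3 gives $d_J-\#T\le d_\ell/2$ with high probability.

Suppose $q$ violates (13) and $\|q\|_\infty=1$. For every $p\in\mathbb P_\ell$ we have $\|pq\|_\infty\ge e^{-2\tau k}\|p\|_\infty$. Together with Lemma 2.1(2), this gives

$$\|pq\|_{\ell_2(T)}\le\sqrt{d_J}\,e^{-4\tau k}\|p\|_\infty\le e^{-\tau k}\|pq\|_2.$$

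Thus the evaluation map $\mathbb P_J\to\mathbb R^T$ has norm at most $e^{-\tau k}$ on a subspace of dimension $d_\ell$. At least $\#T-(d_J-d_\ell)\ge d_\ell/2$ of its $\#T$ singular values are therefore at most $e^{-\tau k}$. The others are at most $bJ^d\sqrt{d_J}$. Taking the product,

$$\operatorname{vol}_J(T)\le\exp\big(-\tau kd_\ell/2+O(D\log k)\big).$$

Since $d_\ell\sim\rho^dD$, this contradicts $\operatorname{vol}_J(T)\ge\exp(-\sqrt J\,d_J)$ and proves (13).

Apply (13) to the polynomial from Lemma 2.1(1). This yields

$$\|v\|_\infty\le2e^{4\tau k}b^jj^{-j/2}\|v\|_{\mathcal N}+ce^{4\tau k}\|v\|_{\ell_\infty(S)}.$$

By Theorem 5.3, $k\sim(d!\,n)^{1/d}$ in probability. The first factor is thus $\Delta(n)^{1-\tau+o(1)}$, and (3) follows for sufficiently small $\tau$. $\square$

**Remark 6.2** The constant in $\Delta(n)$ is sharp. Given any $n$ points, let $0\ne q\in\mathbb P_{j(n+1)}$ vanish on them. Lemma 2.1(3) shows that $v=Gq$ satisfies $\|v\|_\infty\ge\Delta(n)^{1+o(1)}\|v\|_{\mathcal N}$.

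For comparison, on $n$ quasi-uniform points in a cube, [12, Theorem 4.5] gives a first factor of the same form with an unoptimized constant, and a second factor $\exp(cn^{1/d})$. On uniform grids, such growth of the second factor cannot be avoided at this order. To see this, take $v=Gq$, where $q$ is a polynomial of Coppersmith and Rivlin [6] in one coordinate, of degree a small multiple of $n^{1/d}$.

## 7 Application to Learning from Inexact Data

We finally show that the order in Theorem 4.1 cannot be improved. In this section the data are not normalized.

**Theorem 7.1** *Let $C=N^2/(2\delta)$ in the assumptions of Section 2.1. There is $c>0$ such that, for every sequence of estimators $\hat f$, there are targets with $\|f\|_{\mathcal N}\le1$ for which, with high probability,*

$$\|\hat f-f\|_{L_1(\Omega)}\ge c\,\delta D/N.$$

**Proof:** Take a cube $Q$ containing $\overline\Omega$ in its interior, and let $n=\lfloor k/(4d)\rfloor$. Consider the $n^d$ tensor Chebyshev nodes of $Q$. Their tensor Hermite–Fejér fundamental polynomials have degree less than $2n$ in each variable, are nonnegative on $Q$, and sum to one. Each equals one at its own node and zero at the others.

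At least $cn^d$ of the nodes lie in a fixed closed ball in $\Omega$, and these are $c/n$-separated. The Varshamov–Gilbert bound [16, Lemma 2.9] gives at least $\exp(c_2n^d)$ subsets of them, with $c_2>0$, any two of which differ in at least $cn^d$ nodes. For such a subset $B$, let $q_B$ be the sum of its fundamental polynomials. Then $0\le q_B\le1$ on $Q$, and Bernstein's inequality gives $|\nabla q_B|\le cn$ on $\Omega$. Hence $\|q_B-q_{B'}\|_{L_1(\Omega)}\ge c$ for $B\ne B'$.

Put $s=\tau n^d/N$ with a small $\tau>0$, and $f_B=\delta sGq_B$. We have $\deg q_B\le k/2$ and $\delta/N\le k^{-k/2}$. So Lemma 2.1(3) gives

$$\|f_B\|_{\mathcal N}\le k^db^kk^{-k/4}\le1.$$

The assumptions on $\psi$ imply $\int\sup_{0\le t\le s}\psi(r-t)\,dr\le1+c_3s$ for a constant $c_3$. Thus the pointwise maximum over $B$ of the densities of the data has integral at most $(1+c_3s)^N\le\exp(c_3\tau n^d)$.

For small $c$, the events $\{\|\hat f-f_B\|_{L_1(\Omega)}<c\delta s\}$ are disjoint. Their probabilities under the respective targets $f_B$ therefore sum to at most $\exp(c_3\tau n^d)$. If $c_3\tau<c_2$, the smallest of these probabilities tends to zero. Since $s\ge cD/N$, the claim follows. $\square$

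**Remark 7.2** Methods that are linear in the data, such as the smoothed interpolation of [12, Section 6], have worst-case pointwise root mean square error at least $c\delta N^{-1/2}$. If the weights at $x$ have absolute sum below $1/2$, the method has bias at least $1/2$ for one of the targets $\pm K(\cdot,x)$. Otherwise its standard deviation at $x$ is at least $c\delta N^{-1/2}$.

## A Polynomial Inequalities

**Proof of Lemma 2.1:**

1\. Let $p$ be the Taylor polynomial of $v/G$ of degree $j$ at zero, and suppose $|x|\le R$ on $\Omega$. By the Cauchy–Schwarz inequality,

$$|v/G-p|^2\le\|v\|_{\mathcal N}^2\sum_{i>j}\frac{R^{2i}}{i!}\le\|v\|_{\mathcal N}^2\,\frac{e^{R^2}R^{2j}}{j!}.$$

Now use $j!\ge(j/e)^j$.

2\. By the cone condition, each point of $\Omega$ lies in a parallelepiped of fixed volume contained in $\Omega$. Expand $q$ in its orthonormal tensor Legendre polynomials. On the parallelepiped, the sum of their squares is at most $c(j+1)^{2d}$.

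3\. Expand $q$ in the tensor Chebyshev polynomials of a fixed cube in $\Omega$. The $d_j$ coefficients are bounded by $2^d\|q\|_\infty$. The monomial coefficients of each basis polynomial have absolute sum at most $c^j$. The claim follows from $\alpha!\le j^j$ and part 2.

4\. Let $Q$ be a convex body and $E\subset Q$ a measurable set of relative volume $\lambda>0$. The inequality of Brudnyi and Ganzburg [5] states that

$$\sup_Q|q|\le T_j\Big(\frac{1+(1-\lambda)^{1/d}}{1-(1-\lambda)^{1/d}}\Big)\sup_E|q|\le\Big(\frac{4d}\lambda\Big)^j\sup_E|q|,\tag{14}$$

where $T_j$ is the Chebyshev polynomial. Apply it to a cube containing $\Omega$ and to the sublevel set in question.

5\. Let $Q\subset\Omega$ be an interior cone whose vertex satisfies $|q|>\|q\|_\infty/2$. If $\lambda$ is close enough to one, depending only on $\eta$ and $d$, the Chebyshev factor in (14) is at most $e^{\eta j}$. Hence $|q|\ge\frac12e^{-\eta j}\|q\|_\infty$ on a set of $\omega$-measure at least some $c_\eta>0$. By part 4, this set contains a point where $|p|\ge(c_\eta/(2b))^\ell\|p\|_\infty$. Take $t=c_\eta/(4b)$.

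6\. Cover $F$ by finitely many cubes whose doubles lie in $\Omega$. After scaling, it suffices to treat $F=[-\frac12,\frac12]^d$ and $\|p\|_{L_1([-1,1]^d)}\le c$. The function

$$P(\vartheta)=p(\cos\vartheta_1,\dots,\cos\vartheta_d)\prod_i\sin\vartheta_i$$

is a trigonometric polynomial of degree at most $j+1$ in each variable, with $\|P\|_{L_1}\le c$. Let $Z$ be the uniform grid with $8(j+1)$ points per direction. For all trigonometric polynomials of this degree, the Marcinkiewicz–Zygmund inequalities [18, Chapter X] give

$$\sum_Z|P|\le cj^d\|P\|_{L_1},\qquad\sup|P|\le c\max_Z|P|.$$

By the first inequality, rounding $P|_Z$ to integers produces at most $\exp(cj^d)$ different vectors. By the second, two polynomials $p$ with the same rounded vector differ by at most $c$ on $F$, where the sines are bounded away from zero. $\square$
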